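# Exclusion regions for degenerate optimization problems from second order data

Claude

*Autonomous unpublished manuscript*

**Abstract** An exclusion region lets a branch and bound method discard a whole neighborhood of an approximate solution, except for a tiny inclusion region. The construction of Schichl, Markót and Neumaier rests on independent active gradients, strict complementarity, a nonsingular reduced Hessian and third order information. Its regions involve the multipliers.

We give a test for twice continuously differentiable problems that needs none of these assumptions. It uses inexact second order data, yields boxes in the variables alone, and consists of linear programs whose number does not depend on the accuracy. With sufficiently accurate data, it succeeds near a Karush–John point exactly when that point is isolated in every problem with the same second order Taylor polynomials. No rigorous test based on such data applies more widely. At a local minimizer satisfying the Mangasarian–Fromovitz condition the requirement is quadratic growth, and existence is then verified as well.

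The cost is in general exponential in the problem size, and the requirement is co-NP-hard to decide. For independent active gradients and known active sets, the cost is exponential only in the number of weakly active constraints.

**Keywords** global optimization · exclusion region · inclusion region · cluster effect · degeneracy · Karush–John conditions · quadratic growth

**Mathematics Subject Classification** 90C26 · 65G20 · 90C31

## 1 Introduction

A complete search for global minimizers often spends most of its time on small boxes next to a solution that it has already found. This cluster effect was analyzed by Du and Kearfott (1994) and, with constraints, by Kannan and Barton (2017). One remedy is to surround an approximate solution by a large exclusion region and a tiny inclusion region, such that every solution in the first lies in the second. For equations, see Schichl and Neumaier (2004).

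The closest earlier result for optimization is Theorem 5 of Schichl, Markót and Neumaier (2014), cited below as SMN. It fixes the active bounds, writes the Karush–John conditions as a square system, and preconditions with an approximate inverse of the Jacobian. It is therefore a theorem about **regular** points, where the active gradients are independent, strict complementarity holds, and the reduced Hessian is nonsingular. SMN note that naturally degenerate problem classes are left out and that their regions involve the multipliers. They also ask whether third order information can be avoided.

Other quantitative results need regularity too. The convexity test of Neumaier (1996) is guaranteed to work at strong local minimizers. The Kantorovich theorem of Josephy (1979) dispenses with strict complementarity, but assumes strong regularity and hence independent active gradients. Guo et al. (2020) compute isolation radii symbolically, for polynomial problems at an exactly known point with independent active gradients.

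For degenerate problems there are qualitative results. Anitescu (2000) showed that quadratic growth and the Mangasarian–Fromovitz condition make a minimizer an isolated stationary point. Gfrerer and Mordukhovich (2019) characterize isolated calmness under metric subregularity of the constraints. These theorems concern an exact solution and do not provide a verifiable radius.

Our main result, Theorem 2 in Section 5, determines exactly where second order data yield exclusion regions, and shows that one explicit test succeeds at all these points. No constraint qualification is assumed. The exclusion radius stays fixed as the accuracy increases. The inclusion radius is $O(\delta+\varepsilon_1+\sqrt{\varepsilon_0})$, where $\delta,\varepsilon_1,\varepsilon_0$ are the errors in the point, the gradients and the function values. The square root cannot be improved in general.

Section 2 introduces the condition that replaces regularity, Section 3 collects tools, and Section 4 describes the test. Section 6 treats local minimizers, Section 7 the cost, and Section 8 gives examples. We verify existence only for minimizers. Singular minimizers, such as that of $x^4$, are not covered, and Theorem 2 shows that second order data cannot cover them.

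We work with the problem

$$\min c_0(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in E),\qquad c_i(x)\le 0\ \ (i\in I),\tag{1}$$

where $E,I$ partition $\{1,\dots,m\}$ and all $c_i$ are $C^2$ on an open set $D\subseteq\mathbb R^n$. Bounds count as inequalities. We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries of a vector or matrix, and $e_i$ for coordinate vectors. Put

$$L(x,y)=\sum_{i=0}^m y_ic_i(x),\qquad Y=\{y\in\mathbb R^{m+1}\mid \|y\|_1=1,\ y_i\ge0\text{ for }i\in\{0\}\cup I\}.$$

A feasible $x$ is a **Karush–John (KJ) point** if some $y\in Y$ satisfies

$$\nabla_xL(x,y)=0,\qquad y_ic_i(x)=0\quad(i\in I).\tag{2}$$

Every local minimizer is a KJ point. For a family such as $b_0,\dots,b_m$ we abbreviate $b(y)=\sum_i y_ib_i$.

## 2 Degenerate Karush–John points

Let $x^*$ be feasible. Let $a_i^*,b_i^*,H_i^*$ be the value, gradient and Hessian of $c_i$ at $x^*$, and put

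$$I^*=\{i\in I\mid a_i^*=0\},\qquad \kappa_i=\kappa_i(u,w)=w^Tb_i^*+\tfrac12u^TH_i^*u.$$

**Definition 1** A vector $u\ne0$ is a **KJ direction** at $x^*$ if there are $w\in\mathbb R^n$, $y\in Y$, $\eta\in\mathbb R^{m+1}$ and a set $A$ with $E\subseteq A\subseteq E\cup I^*$ such that

$$u^Tb_i^*=\kappa_i=0\ \ (i\in A),\qquad u^Tb_i^*\le0,\ \ \kappa_i\le0\ \ (i\in I^*\setminus A),\tag{3}$$

$$y_i=\eta_i=0\ \ (i\in I\setminus A),\qquad \eta_i\ge0\ \ (i\in\{0\}\cup I),\tag{4}$$

$$b^*(y)=0,\qquad b^*(\eta)+H^*(y)u=0.\tag{5}$$

A KJ point without KJ directions is called **second order isolated**.

Along the parabola $x^*+tu+t^2w$, with multipliers $y+t\eta$, these conditions give feasibility and complementarity up to $o(t^2)$ and stationarity up to $o(t)$. The scaling $(u,w,\eta)\mapsto(su,s^2w,s\eta)$ allows us to assume $\|u\|=1$.

Regular points are second order isolated. There, strict complementarity forces $A=E\cup I^*$, and (3) and (5) put $u$ in the kernel of the reduced Hessian.

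For $y_0>0$ the ingredients of the definition are known. Without the conditions on $\kappa_i$, it says that $y$ is a critical multiplier (Izmailov and Solodov 2014). The conditions on $\kappa_i$ make $y$ maximize $u^TH^*(y)u$ among the multipliers with the same $y_0$. Such directional multipliers appear in Gfrerer and Mordukhovich (2019) and the work cited there. Here $y_0=0$ is also allowed.

## 3 Prerequisites

The **data** consist of a center $z$, a radius $\varrho>0$, numbers $a_i$, vectors $b_i$, symmetric matrices $H_i$ $(i=0,\dots,m)$, and constants $\varepsilon_0,\varepsilon_1,\varepsilon_2,M\ge0$. They are **valid** for (1) if the box $\|x-z\|\le\varrho$ lies in $D$ and, for all $i$ and all $x$ in this box,

$$|c_i(z)-a_i|\le\varepsilon_0,\quad \|\nabla c_i(z)-b_i\|_1\le\varepsilon_1,\quad \|\nabla^2c_i(x)-H_i\|_1\le\varepsilon_2+M\|x-z\|.\tag{6}$$

Interval Hessians give (6) with $M=0$, so third order information is optional. Put $\beta=\max_i\|H_i\|_1$ and

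$$q_i(x)=a_i+(x-z)^Tb_i+\tfrac12(x-z)^TH_i(x-z),\qquad \omega(t)=\varepsilon_0+\varepsilon_1t+\tfrac12\varepsilon_2t^2+\tfrac16Mt^3.$$

Integrating (6) along a segment gives, for $t=\|x-z\|\le\varrho$,

$$|c_i(x)-q_i(x)|\le\omega(t),\qquad\|\nabla c_i(x)-\nabla q_i(x)\|_1\le\omega'(t).\tag{7}$$

For a cubic $p(t)=\sum_{l=0}^3p_lt^l$ and $0<r\le R$, let

$$\langle p\rangle=\min_{t_1,t_2,t_3\in\{r,R\}}\ p_0+t_1\bigl(p_1+t_2(p_2+t_3p_3)\bigr).\tag{8}$$

This is the lower end of the interval Horner evaluation at $[r,R]$. By multilinearity, $\langle p\rangle\le p(t)$ on $[r,R]$. For the cubics we need, this bound suffices however large $R/r$ is.

**Lemma 1** *Let $j\in\{0,1,2\}$, $\gamma,C>0$ and $\Delta\ge0$. Suppose that*

$$p_j\ge\gamma,\qquad p_l\ge-C\Delta^{j-l}\ \ (l<j),\qquad\sum_{l>j}R^{l-j}|p_l|\le\gamma/4.$$

*If $r\ge\max(1,4C/\gamma)\Delta$, then $\langle p\rangle>0$.*

*Proof* Divide the expression in (8) by $t_1\cdots t_j$. Each of the at most two terms with $l<j$ is at least $-C(\Delta/r)^{j-l}\ge-\gamma/4$. The terms with $l>j$ sum to at least $-\gamma/4$. So the quotient is at least $\gamma/4$. □

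The next construction is familiar from the theory of sufficient jets; see Bochnak and Łojasiewicz (1971).

**Lemma 2** *Let $x_t=x^*+tu+t^2w$ with $\|u\|=1$, and let $B_t=\{x\mid\|x-x_t\|\le t/4\}$. Let $\alpha(t)=o(t^2)$ be scalars and $g(t)=o(t)$ vectors. There is a $C^2$ function $\varphi$ whose value, gradient and Hessian vanish at $x^*$, such that*

$$\varphi(x_t)=\alpha(t),\qquad\nabla\varphi(x_t)=g(t)$$

*for $t=4^{-k}$ and all sufficiently large $k$. The corresponding boxes $B_t$ are disjoint and do not contain $x^*$, and $\varphi$ vanishes outside their interiors.*

*Proof* Take a smooth $\psi$ that equals 1 near 0 and has support in the open unit box. Put

$$\varphi_t(x)=\psi\bigl(4(x-x_t)/t\bigr)\bigl(\alpha(t)+g(t)^T(x-x_t)\bigr).$$

Its derivatives of order $l\le2$ are uniformly $o(t^{2-l})$. For small $t$, the box $B_t$ lies in the shell $t/2<\|x-x^*\|<3t/2$, and these shells are disjoint for $t=4^{-k}$. The sum $\varphi$ of these $\varphi_t$ thus has derivatives of order $l$ that are $o(\|x-x^*\|^{2-l})$. Hence it is $C^2$ at $x^*$ as well. □

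We use two theorems of the alternative (Mangasarian 1969).

- *Farkas.* If a system of conditions $w^Tk_i+s_i=0$ or $w^Tk_i+s_i\le0$ has no solution $w$, then some $\mu$, nonnegative on the inequalities, satisfies $\sum\mu_ik_i=0$ and $\sum\mu_is_i>0$.
- *Motzkin.* If $\sum\lambda_ik_i+\sum\lambda_i'k_i'=0$ has no solution with $\lambda,\lambda'\ge0$ and $\lambda\ne0$, then some vector has positive inner product with every $k_i$ and nonnegative inner product with every $k_i'$.

## 4 Exclusion regions from certificates

Write $x=z+tu$ with $\|u\|=1$. We subdivide the directions $u$ and the multipliers $y$, but not the distance $t$.

A **cell** is a set $W$ of pairs $(u,y)$ with $\|u\|=1$ and $y\in Y$. A function $p$ on $(0,\varrho]$ is a **bound** for $W$ if it has one of the following certificates, valid for all $(u,y)\in W$ and all $t$.

- A **value certificate** is a vector $\mu$ with $\mu_0=0$, and $\mu_i\ge0$ whenever $i\in I$ and $y_i=0$, such that $p(t)\le L(z+tu,\mu)$.
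- A **gradient certificate** is a pair $v,v'\in\mathbb R^n$ such that $p(t)\le(v+tv')^T\nabla_xL(z+tu,y)$.

Value certificates are aggregated constraints, as in Domes and Neumaier (2016).

**Theorem 1** *Let cells $W_1,\dots,W_N$ cover all pairs $(u,y)$. Suppose that each $W_j$ has a bound that is positive on $[r_j,R_j]\subseteq(0,\varrho]$, and that $r=\max r_j\le R=\min R_j$. Then every KJ point in the exclusion box $X^e=\{x\mid\|x-z\|\le R\}$ lies in the inclusion box $X^i=\{x\mid\|x-z\|<r\}$.*

*Proof* Suppose $x=z+tu$ is a KJ point with multiplier $y$ and $r\le t\le R$. Take a cell containing $(u,y)$. For a value certificate, feasibility and complementarity give $L(x,\mu)\le0$. For a gradient certificate, $\nabla_xL(x,y)=0$. Either contradicts $p(t)>0$. □

For $m=0$, take the $2n$ facets of the unit box as cells, $v'=0$, and the signed rows of an approximate inverse Hessian as $v$. Slope estimates then give the quadratics that define the exclusion boxes in Corollary 4 of SMN. In degenerate cases we find the certificates by linear programming.

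Let $1/h$ be a positive integer. A **grid point** is a vector $\hat u\in h\mathbb Z^n$ with $\|\hat u\|=1$. A **pattern** is the sign vector $\sigma$ of an element of $Y$. The cells

$$W(\hat u,\sigma)=\{(u,y)\mid\|u-\hat u\|\le h,\ \operatorname{sign}y=\sigma\}$$

cover all pairs. Put $A(\sigma)=E\cup\{i\in I\mid\sigma_i=1\}$. Call $\mu$ **admissible** for $\sigma$ if $\mu_0=0$ and $\mu_i\ge0$ on $I\setminus A(\sigma)$. Define the cubics

$$P_\mu(t)=a(\mu)+t\bigl(\hat u^Tb(\mu)-h\|b(\mu)\|_1\bigr)+t^2\bigl(\tfrac12\hat u^TH(\mu)\hat u-h\beta\|\mu\|_1\bigr)-\|\mu\|_1\omega(t),\tag{9}$$

$$\begin{aligned}P^i_{v,v'}(t)={}&\sigma_iv^Tb_i+t\bigl(\sigma_i(v'^Tb_i+v^TH_i\hat u)-h\beta\|v\|\bigr)\\&-t^2\beta\|v'\|-(\|v\|+t\|v'\|)\,\omega'(t).\end{aligned}\tag{10}$$

**Test $T(r,R,h)$.** The test succeeds if, for every grid point and every pattern, either some admissible $\mu$ has $\langle P_\mu\rangle>0$, or some pair $v,v'$ has $\langle P^i_{v,v'}\rangle>0$ for all $i$ with $\sigma_i\ne0$.

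The coefficients in (9) and (10) are concave, piecewise linear and positively homogeneous in the certificate. Each alternative is therefore a linear feasibility problem. There are at most $2(2/h+1)^n3^{m+1}$ of them, whatever $r$ is. They may be solved approximately, since only the final inequalities need rigorous checking.

**Corollary 1** *If (7) holds, $0<r\le R\le\varrho$, and $T(r,R,h)$ succeeds, then every KJ point in $X^e$ lies in $X^i$.*

*Proof* On $W(\hat u,\sigma)$ we have

$$|u^TH_iu-\hat u^TH_i\hat u|=|(u-\hat u)^TH_i(u+\hat u)|\le2h\beta.$$

By (7), $P_\mu$ is thus a bound for the cell. Likewise $P^i_{v,v'}(t)\le\sigma_i(v+tv')^T\nabla c_i(z+tu)$. Since $y$ is a convex combination of the vectors $\sigma_ie_i$ with $\sigma_i\ne0$, the minimum of these $P^i_{v,v'}$ is a bound too. Now apply Theorem 1. □

## 5 Exclusion regions for degenerate problems

We first construct certificates from the exact derivatives at $x^*$.

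**Proposition 1** *Let $x^*$ be second order isolated. There are $\gamma>0$ and finitely many vectors $\mu$ and pairs $(v,v')$ with the following property. For every pattern $\sigma$ and every $u$ with $\|u\|=1$, one of them satisfies one of these conditions:*

- (C0) *$\mu$ is admissible and $a^*(\mu)\ge2\gamma$.*
- (C1) *$\mu$ is admissible, $a^*(\mu)=0$ and $u^Tb^*(\mu)\ge2\gamma$.*
- (C2) *$\mu$ is admissible, $a^*(\mu)=0$, $b^*(\mu)=0$ and $\frac12u^TH^*(\mu)u\ge2\gamma$.*
- (C3) *$\sigma_iv^Tb_i^*\ge0$ and $\sigma_i(v'^Tb_i^*+v^TH_i^*u)\ge2\gamma$ whenever $\sigma_i\ne0$.*

*Proof* Fix $u$ and $\sigma$, and put $A=A(\sigma)$. At first we let $\gamma$ depend on $u$ and $\sigma$.

If $A$ contains some $i\in I\setminus I^*$, then $\mu=-e_i$ gives (C0). So assume $A\subseteq E\cup I^*$. If a condition on $u^Tb_i^*$ in (3) fails, then $\mu=\pm e_i$ gives (C1). If these conditions hold but no $w$ satisfies those on the $\kappa_i$, Farkas' theorem gives (C2) with $\mu$ supported on $E\cup I^*$.

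In the remaining case, (3) holds for some $w$. Consider the equation

$$\sum_{\sigma_i\ne0}\lambda_i\begin{pmatrix}\sigma_ib_i^*\\ \sigma_iH_i^*u\end{pmatrix}+\sum_{\sigma_i\ne0}\lambda_i'\begin{pmatrix}0\\ \sigma_ib_i^*\end{pmatrix}=0.$$

A solution with $\lambda,\lambda'\ge0$ and $\sum\lambda_i=1$ would give (4) and (5) for $y_i=\sigma_i\lambda_i$ and $\eta_i=\sigma_i\lambda_i'$. Then $u$ would be a KJ direction. Hence Motzkin's theorem supplies a vector $(v',v)$ satisfying (C3).

In each case the same certificate works, with $\gamma$ halved, in a neighborhood of $u$. The unit sphere is compact and there are finitely many patterns, so finitely many certificates and one $\gamma$ suffice. □

For given data we put $\delta=\|z-x^*\|$ and $\Delta=\delta+\varepsilon_1+\sqrt{\varepsilon_0}$.

**Theorem 2** *For a KJ point $x^*$ of (1), the following are equivalent.*

(i) *$x^*$ is second order isolated.*

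(ii) *There are $K\ge1$ and $\tau\in(0,1]$ such that $T(r,R,h)$ succeeds for all valid data and all $r>0$, $R$, $h$ with*

$$K\Delta\le r\le R\le\min(\varrho,\tau),\qquad\varepsilon_2+MR\le\tau,\qquad h\le\tau.\tag{11}$$

(iii) *$x^*$ is an isolated KJ point of every $C^2$ problem whose functions have the same values, gradients and Hessians at $x^*$ as the $c_i$.*

*Proof* (i)⇒(ii). Fix $\gamma$ and the certificates of Proposition 1, and assume (11). All $O$-constants below depend only on these certificates and on $a_i^*,b_i^*,H_i^*$.

We have $\delta\le\Delta\le R\le\tau\le1$. Hence $\omega'(\delta)\le\varepsilon_1+\delta\le\Delta$ and $\omega(\delta)\le\varepsilon_0+\varepsilon_1\delta+\delta^2\le\Delta^2$. Using (6) and (7) at $x=x^*$, we obtain in turn

$$\|H_i-H_i^*\|_1\le\tau,\qquad b_i=b_i^*+O(\Delta),\qquad a_i=a_i^*+(z-x^*)^Tb_i^*+O(\Delta^2).\tag{12}$$

In particular, $\beta=O(1)$.

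Given $\hat u$ and $\sigma$, take the certificate of Proposition 1 for $u=\hat u$. By (12), the coefficients of $P_\mu$ satisfy

$$\begin{aligned}p_0&=a^*(\mu)+(z-x^*)^Tb^*(\mu)+O(\Delta^2),\\ p_1&=\hat u^Tb^*(\mu)-h\|b^*(\mu)\|_1+O(\Delta),\\ p_2&=\tfrac12\hat u^TH^*(\mu)\hat u+O(\tau),\qquad Rp_3=O(\tau).\end{aligned}$$

Those of $P^i_{v,v'}$ satisfy

$$p_0=\sigma_iv^Tb_i^*+O(\Delta),\quad p_1=\sigma_i(v'^Tb_i^*+v^TH_i^*\hat u)+O(\tau),\quad R|p_2|+R^2|p_3|=O(\tau).$$

Take $j=0,1,2,1$ in the cases (C0), (C1), (C2), (C3), respectively. For a common constant $C$ we then have

$$p_j\ge2\gamma-C\tau,\qquad p_l\ge-C\Delta^{j-l}\ \ (l<j),\qquad\sum_{l>j}R^{l-j}|p_l|\le C\tau.$$

With $\tau=\min(1,\gamma/(4C))$ and $K=\max(1,4C/\gamma)$, Lemma 1 shows that the test succeeds.

(ii)⇒(iii). Consider a second problem as in (iii). Take $z=x^*$, the exact values and derivatives, $\varepsilon_0=\varepsilon_1=M=0$, and $\varepsilon_2=\tau$. For small $\varrho\le\tau$ these data are valid for both problems. Since $\Delta=0$, the test succeeds for $R=\varrho$, $h\le\tau$ and every $r\in(0,\varrho]$. By Corollary 1, the second problem has no KJ point with $0<\|x-x^*\|\le\varrho$.

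(iii)⇒(i). Suppose (3)–(5) hold with $\|u\|=1$, and put $x_t=x^*+tu+t^2w$. Taylor's theorem gives

$$\alpha_i(t):=a_i^*+t\,u^Tb_i^*+t^2\kappa_i-c_i(x_t)=o(t^2),\tag{13}$$

and (5) gives $\nabla_xL(x_t,y+t\eta)=o(t)$. Choose $l$ with $y_l\ne0$. Put

$$g_l(t)=-\frac{\nabla_xL(x_t,y+t\eta)}{y_l+t\eta_l},\qquad g_i(t)=0\quad(i\ne l).$$

Add to each $c_i$ the function that Lemma 2 provides for $\alpha_i$ and $g_i$. This preserves the values, gradients and Hessians at $x^*$.

For $t=4^{-k}$ with $k$ large, the new constraint values at $x_t$ are $a_i^*+t\,u^Tb_i^*+t^2\kappa_i$. By (3), $x_t$ is feasible and all constraints in $A$ are active. By (4) and the choice of $g_l$, the normalized vector $y+t\eta$ lies in $Y$ and satisfies (2). These KJ points converge to $x^*$, contradicting (iii). □

**Remark 1**

- Condition (11) can be met with $M=0$ and a fixed small $R=\varrho$, by continuity of the Hessians. Thus $R$ and $h$ stay fixed while $r=K\Delta$ tends to zero. The constants $K$ and $\tau$ are not explicit, but they need not be known: every successful test is rigorous.
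- The proof of (ii)⇒(iii) uses only that the test is rigorous and depends on the data alone. So no such test can have property (ii) at a point that is not second order isolated.
- This remains true if bound constraints, with distinct lower and upper bounds, are known exactly. Indeed, $\alpha_i=0$ for affine $c_i$. Active bounds have independent gradients, so $l$ can be chosen outside the bounds, which then remain unchanged.

The radius $R$ can be enlarged by applying the test to adjacent intervals. To determine how far, call $t\in(0,\varrho]$ **critical** if some pair $(u,y)$ satisfies

$$\begin{aligned}q_i(z+tu)&\le\omega(t)&&(i\in E\cup I),\\ q_i(z+tu)&\ge-\omega(t)&&(i\in A(\operatorname{sign}y)),\\ \|b(y)+tH(y)u\|_1&\le\omega'(t).\end{aligned}\tag{14}$$

**Theorem 3** (a) *Let $J\subseteq(0,\varrho]$ be a compact interval without critical radii. There is $h_0>0$ such that $T(r,R,h)$ succeeds whenever $[r,R]\subseteq J$, $R-r\le h_0$ and $h\le h_0$.*

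(b) *Let $t$ be critical, $\omega'(t)>0$ and $\theta>1$. Then some smooth problem satisfies (7) with $\theta\omega$ in place of $\omega$ and has a KJ point at distance $t$ from $z$.*

*Proof* (a) Fix $t\in J$, a unit vector $u$ and a pattern $\sigma$. Read (9) and (10) with $\hat u=u$ and $h=0$. If one of the first two lines of (14) fails for $\sigma$, then $P_\mu(t)>0$ for an admissible $\mu=\pm e_i$.

Otherwise these lines hold for every $y$ in the convex hull of the $\sigma_ie_i$ with $\sigma_i\ne0$. The third line then fails for all these $y$. Separating a polytope from a ball gives $v$ with

$$\sigma_iv^T(b_i+tH_iu)>\|v\|\,\omega'(t)\qquad(\sigma_i\ne0),$$

that is, $P^i_{v,0}(t)>0$. The bounds (8) are continuous in $(\hat u,r,R,h)$ and equal these positive values at $(u,t,t,0)$. Compactness gives $h_0$.

(b) Let $(u,y)$ satisfy (14), and put $x^\circ=z+tu$. Set $\alpha_i=-q_i(x^\circ)$ for $i\in A(\operatorname{sign}y)$ and $\alpha_i=-\omega(t)$ otherwise. Set $g_i=-\operatorname{sign}(y_i)(b(y)+tH(y)u)$. Then $|\alpha_i|\le\omega(t)$ and $\|g_i\|_1\le\omega'(t)$. If $\varphi_i$ has value $\alpha_i$ and gradient $g_i$ at $x^\circ$, then $x^\circ$ is a KJ point for the functions $q_i+\varphi_i$.

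Choose $j$ with $|u_j|=1$. The polynomial

$$\pi_i(x)=\frac{\alpha_i}{\omega(t)}\,\omega\bigl(u_j(x_j-z_j)\bigr)$$

obeys the error bounds in (7), and $\pi_i(x^\circ)=\alpha_i$. For $\zeta>0$ take a smooth $\chi$ with values in $[0,1]$, equal to 1 near 0 and to 0 for $\|\xi\|\ge\zeta$, with $\|\xi\|\,\|\nabla\chi(\xi)\|_1\le\zeta$. A slowly varying function of $\log\|\xi\|_2$ will do. Put

$$\varphi_i(x)=\pi_i(x)+\chi(x-x^\circ)\,\bigl(g_i-\nabla\pi_i(x^\circ)\bigr)^T(x-x^\circ).$$

For $\|x-x^\circ\|\le\zeta$ we have $\varphi_i=\alpha_i+O(\zeta)$ and $\nabla\varphi_i=(1-\chi)\nabla\pi_i(x^\circ)+\chi g_i+O(\zeta)$. For small $\zeta$, the bounds with $\theta\omega$ follow. □

Up to an arbitrarily small inflation of $\omega$, the test therefore reaches the largest exclusion radius that the enclosures (7) permit.

## 6 Local minimizers

A branch and bound method may also discard points whose objective value exceeds an upper bound $\bar f$. SMN suggest using this information. It helps even when every feasible point is a KJ point, as happens with redundant equations.

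The **level test** on $[r,R]$ succeeds if for every grid point there is $\mu$, with $\mu_i\ge0$ for $i\in\{0\}\cup I$, such that $\langle P_\mu-\mu_0\bar f\rangle>0$. As in Corollary 1, every feasible $x$ with $r\le\|x-z\|\le R$ then satisfies

$$\mu_0(c_0(x)-\bar f)\ge L(x,\mu)-\mu_0\bar f>0,$$

and hence $c_0(x)>\bar f$.

Put $f^*=c_0(x^*)$ and consider the following condition.

> **(S)** There are no $u\ne0$ and $w$ with $u^Tb_i^*=\kappa_i=0$ for $i\in E$, and $u^Tb_i^*\le0$, $\kappa_i\le0$ for $i\in\{0\}\cup I^*$.

By Farkas' theorem, this is the classical second order sufficient condition with a direction dependent multiplier (Ben-Tal 1980; Bonnans and Shapiro 2000). It involves no constraint qualification.

**Theorem 4** *A feasible point $x^*$ satisfies (S) if and only if there are $K\ge1$ and $\tau\in(0,1]$ such that the level test succeeds for all valid data and parameters satisfying (11), with $\Delta$ increased by $\sqrt{\max(\bar f-f^*,0)}$.*

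*Proof* Assume (S), and let $\|u\|=1$. Either a condition on $u^Tb_i^*$ in (S) fails, or the system for $w$ is unsolvable. As in Proposition 1, we obtain (C1) or (C2) for the functions $c_0-f^*,c_1,\dots,c_m$, now with the sign conditions of the level test. Finitely many $\mu$ suffice. The proof of Theorem 2 applies, because the additional constant term $-\mu_0(\bar f-f^*)$ is at least $-C\Delta^2$ for the increased $\Delta$.

Conversely, argue as for (ii)⇒(iii) with $\bar f=f^*$. This shows that $x^*$ is a strict local minimizer of every problem with the same values, gradients and Hessians at $x^*$. Suppose that $u,w$ violate (S), with $\|u\|=1$. Apply Lemma 2 with $g_i=0$ and the $\alpha_i$ of (13), subtracting $t^3$ from $\alpha_0$. In the resulting problem, the points $x_t$ with small $t=4^{-k}$ are feasible and have values below $f^*$. This is a contradiction. □

**Proposition 2** *For valid data and $R\le\varrho$, suppose that $T(r,R,h)$ succeeds, that the level test succeeds on $[R,R]$, and that $X^e$ contains a feasible point with $c_0\le\bar f$. Then $c_0$ attains its minimum over the feasible part of $X^e$. Every point where it does so is a local minimizer of (1) and lies in $X^i$.*

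*Proof* The minimum exists by compactness and is at most $\bar f$. By the level test it is not attained on the boundary of $X^e$. Each minimizing point is therefore a local minimizer, hence a KJ point, and Corollary 1 applies. □

The **Mangasarian–Fromovitz condition** requires that the $b_j^*$ $(j\in E)$ are independent, and that some $d$ satisfies $d^Tb_j^*=0$ on $E$ and $d^Tb_i^*<0$ on $I^*$. It implies $y_0>0$ for every multiplier at $x^*$. It also implies that, near $x^*$, the distance to the feasible set is at most a constant times the constraint violation (Robinson 1976). **Quadratic growth** means that $c_0(x)\ge f^*+\gamma\|x-x^*\|^2$ for some $\gamma>0$ and all feasible $x$ near $x^*$.

**Corollary 2** *Let $x^*$ be a local minimizer satisfying the Mangasarian–Fromovitz condition. Then second order isolation, (S) and quadratic growth are equivalent. If they hold, there are $K,\tau$ and, for each $R\in(0,\tau]$, a number $\Delta_0>0$ with the following property. For valid data satisfying (11) and $\Delta\le\Delta_0$, all hypotheses of Proposition 2 can be verified from the data.*

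*Proof* Suppose that (S) fails, and take the modified problem in the proof of Theorem 4. It agrees with (1) on the boundary of each box $B_t$. For small $t$, its feasible points there have values at least $f^*$, while $x_t$ has a smaller value. So it has a local minimizer inside each of these boxes. By Theorem 2, $x^*$ is not second order isolated.

Conversely, let (3)–(5) hold. Then $y_0>0$, and $y,\eta$ are supported on $\{0\}\cup A$. From $u^Tb^*(y)=0$ we get $u^Tb_0^*=0$. Hence $u^TH^*(y)u=-u^Tb^*(\eta)=0$, and

$$y_0\kappa_0=\sum_iy_i\kappa_i=w^Tb^*(y)+\tfrac12u^TH^*(y)u=0.$$

Thus (S) fails.

The equivalence with quadratic growth is classical, and follows here as well. Under (S), apply Theorem 4 with exact data at $z=x^*$, $r=R=t$ and $\bar f=f^*+(t/K)^2$. This gives quadratic growth. If $u,w$ violate (S), then $x_t$ violates the constraints by $o(t^2)$. A feasible point within $o(t^2)$ of $x_t$ has value at most $f^*+o(t^2)$, so quadratic growth fails.

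Now take $K,\tau$ valid for both Theorems 2 and 4. We verify a feasible point by Miranda's theorem, as in Füllner et al. (2021). It says that a continuous map $[-1,1]^E\to\mathbb R^E$ has a zero if its $j$th component is positive for $\xi_j=1$ and negative for $\xi_j=-1$.

Choose $\theta>0$ and short vectors $d_j$ $(j\in E)$ such that $d(\xi)=d+\sum_j\xi_jd_j$ satisfies

$$d(\xi)^Tb_j^*=\theta\xi_j\ \ (j\in E),\qquad d(\xi)^Tb_i^*\le-\theta\ \ (i\in I^*)$$

on $[-1,1]^E$. Let $s>0$ be small and $\Delta\le s^2$. By (12), both ends of the enclosure (7) for $c_i(z+s\,d(\xi))$ equal $a_i^*+s\,d(\xi)^Tb_i^*+O(s^2)$. The enclosures therefore prove all inequality constraints, the signs in Miranda's theorem, and a bound $c_0\le\bar f$ with $\bar f\le f^*+Cs$.

Fix $s$ so small that these points also lie in $X^e$ and $K(s^2+\sqrt{Cs})\le R$. With $\Delta_0=s^2$, both tests succeed. □

Corollary 2 turns the isolation theorem of Anitescu (2000) into a verification from inexact data.

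## 7 The cost of the test

Second order isolation is co-NP-hard to decide, even for quadratic objectives with bound constraints. We adapt the reduction of Murty and Kabadi (1987). Given positive integers $k_0,\dots,k_N$, minimize

$$\sum_{j=1}^N\bigl((\xi_j+\zeta_j-s)^2+\xi_j\zeta_j\bigr)+\Bigl(\sum_{j=1}^Nk_j\xi_j-k_0s\Bigr)^2$$

over $\xi,\zeta,s\ge0$. The origin is a global minimizer. By homogeneity, quadratic growth holds exactly when the objective has no other feasible zero. This happens exactly when no subset of $k_1,\dots,k_N$ sums to $k_0$. The claim follows from Corollary 2.

With independent active gradients, however, the grid can be replaced by a few cells. An active inequality is called weakly active if its multiplier vanishes.

**Proposition 3** *Let $x^*$ be second order isolated, with independent active gradients and $k$ weakly active inequalities. There are $K,\tau$ such that Theorem 1 applies on $[r,R]$ with at most $2(n+m+k)$ cells, for all valid data satisfying (11) with $\Delta$ replaced by $\delta+\varepsilon_0+\varepsilon_1$. Given the active and weakly active index sets, the construction takes $O(n^3+mn^2)$ operations and $2^{k+1}n$ linear programs. For $k=0$ no linear program is needed.*

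*Proof* Let $\mathcal A=E\cup I^*$, and let $I_0$ be the weakly active set. As in (12), $a_i-a_i^*$ and $b_i-b_i^*$ are $O(\Delta)$ for the new $\Delta$, and $\|H_i-H_i^*\|_1\le\tau$.

Complete the $b_i$ $(i\in\mathcal A)$ by an orthonormal basis of their orthogonal complement, indexed by a new set $\mathcal N$. The dual basis $v_l$ $(l\in\mathcal A\cup\mathcal N)$ is uniformly bounded for small $\tau$. Put $\hat y_0=1$, $\hat y_i=-v_i^Tb_0$ on $\mathcal A$, and $\hat y_i=0$ otherwise. Then $\hat y$ is within $O(\Delta)$ of the exact multiplier scaled to $y_0=1$. For $y\in Y$ supported on $\{0\}\cup\mathcal A$,

$$v_i^Tb(y)=y_i-y_0\hat y_i\ \ (i\in\mathcal A),\qquad v_l^Tb(y)=y_0v_l^Tb_0=O(\Delta)\ \ (l\in\mathcal N).\tag{15}$$

With $\hat H=H(\hat y)$, let $\Phi(u)$ be the largest of the numbers

$$|u^Tb_i|\ \ (i\in\mathcal A\setminus I_0),\qquad|v_l^T\hat Hu|\ \ (l\in\mathcal N),\qquad|\max(u^Tb_i,\,v_i^T\hat Hu)|\ \ (i\in I_0).$$

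For exact data at $x^*$, a zero $u\ne0$ of $\Phi$ would be a KJ direction. To see this, take $A=\{i\in\mathcal A\mid u^Tb_i=0\}$ and solve $\kappa_i=0$ on $\mathcal A$ for $w$. Put $\eta_i=-v_i^T\hat Hu$ on $\mathcal A$ and zero elsewhere. Add a large multiple of $\hat y$ to $\eta$, and divide both $\hat y$ and $\eta$ by $\|\hat y\|_1$. This gives (3)–(5). By compactness, $\gamma=\min_{\|u\|=1}\Phi(u)$ is therefore bounded away from zero for small $\tau$.

Put $\nu=1/(2\|\hat y\|_1)$. Take the largest $\theta\le1$ with

$$2m\theta\le1,\qquad2\theta\le\nu\hat y_i\ \ (i\in I^*\setminus I_0),\qquad2m\theta\beta\max_l\|v_l\|\le\nu\gamma.$$

It is also bounded away from zero. We use four families of cells, with $v'=0$ throughout.

1. For $i\in I\setminus I^*$, the cell $y_i>0$ has certificate $\mu=-e_i$. All remaining $y$ are supported on $\{0\}\cup\mathcal A$.
2. Among these, the cells $\pm(y_i-y_0\hat y_i)\ge\theta$, $i\in\mathcal A$, have certificates $v=\pm v_i$. All remaining $y$ satisfy $\|y-y_0\hat y\|_1\le m\theta$. Hence $y_0\ge\nu$, and $y_i>0$ on $I^*\setminus I_0$. The next two families contain only such $y$.
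3. For $i\in\mathcal A$, the cell $u^Tb_i\ge\gamma$ has certificate $\mu=e_i$. The cell $u^Tb_i\le-\gamma$, restricted to $y_i>0$ if $i\in I$, has certificate $\mu=-e_i$.
4. The cell $v^T\hat Hu\ge\gamma$ has certificate $v$. Here $v$ ranges over $\pm v_l$ with $l\in\mathcal N\cup I_0$. For $v=-v_i$ with $i\in I_0$, the cell is restricted to $y_i=0$.

Since $\Phi\ge\gamma$, these cells cover all pairs. The only case that is not immediate is $\max(u^Tb_i,v_i^T\hat Hu)\le-\gamma$ with $i\in I_0$. It belongs to family 3 if $y_i>0$, and to family 4 if $y_i=0$. There are at most $2(n+m+k)$ cells.

By (7), bounds are obtained by estimating from below the coefficients of

$$\pm(a_i+t\,u^Tb_i)-\tfrac12\beta t^2-\omega(t)\qquad\text{or}\qquad v^Tb(y)+t\,v^TH(y)u-\|v\|\omega'(t).$$

In families 1 and 2 the constant term is positive and bounded away from zero. In family 3 we have $a_i=O(\Delta)$ and $\pm u^Tb_i\ge\gamma$. In family 4, (15) and the choice of $\theta$ give $v^Tb(y)\ge-C\Delta$ and $v^TH(y)u\ge\nu\gamma/2$. For small $\tau$ and large $K$, Lemma 1 applies with $j=0,0,1,1$, respectively.

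The basis, $\hat H$ and the rows $v_l^T\hat H$ cost $O(n^3+mn^2)$ operations. The identity

$$|\max(s,s')|=\min\bigl(\max(|s|,s'),\ \max(s,|s'|)\bigr)$$

makes $\Phi$ a minimum of $2^k$ convex piecewise linear functions. Minimizing these over the $2n$ facets of the unit box gives $\gamma$. For $k=0$ we have $\Phi(u)=\|Qu\|$ with a square matrix $Q$, and $1/\gamma$ is the row sum norm of $Q^{-1}$. □

At regular points we thus retain the polynomial cost and the linear error dependence of SMN, with regions that are valid for all multipliers.

## 8 Examples

Both examples use exact derivatives at $z=0$, with $\varrho=1$ and $\omega(t)=t^3/6$. The exclusion results therefore hold for every perturbed problem satisfying (7).

**Example 1** Consider the minimax problem

$$\min x_3\quad\text{s.t.}\quad g_i(x)-x_3\le0\quad(i=1,\dots,4),$$

where $g_1=x_1^2-x_2^2$, $g_2=2x_1x_2$, $g_3=-g_1$ and $g_4=-g_2$. At the minimizer 0, four constraints with the same gradient are active. Every Hessian of the Lagrangian has trace zero on the plane $u_3=0$, so none is positive definite there. For $y_1=\dots=y_4$ the Hessian vanishes. With this multiplier, the slack formulation has three free variables and four equations, which SMN exclude. Anitescu (2000) has an example of a similar kind.

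We apply Theorem 1 with the following cells.

- For $y=e_0$, the certificate $v=(0,0,1)^T$, $v'=0$ gives the bound $1-t^2/2$.
- For $u_3=-1$ take $\mu=e_1$. For $u_3=1$ and $y_i>0$ with $i\ge1$, take $\mu=-e_i$. Both give $t-2t^2-t^3/6$.

Otherwise $\max(|u_1|,|u_2|)=1$. The symmetries of the square permute the $g_i$, so we may assume $u_1=1$ and $0\le u_2\le1$. Then $g_3(u),g_4(u)\le0$. Moreover $g_l(u)\ge3/4$, where $l=1$ for $u_2\le1/2$ and $l=2$ otherwise.

- If $y_i>0$ for some $i\in\{3,4\}$, then $\mu=e_l-e_i$ gives $3t^2/4-t^3/3$.
- If $y_3=y_4=0$, take $v=(1,\frac12,0)^T$ and $v'=(0,0,\frac12)^T$. Since $v^T\nabla g_i(u)\ge1$ for $i=1,2$ and $\|v+tv'\|=1$, this gives $t/2-t^2/2$.

All bounds are positive on $(0,0.48]$. Hence 0 is the only KJ point in $[-0.48,0.48]^3$.

Now replace $g_1$ by $g_1+\varepsilon$ and $g_3$ by $g_3-\varepsilon$. With $\varepsilon_0=\varepsilon$, the same data are valid for both problems. The new global minimizers are $(0,\pm\sqrt\varepsilon,0)$. So the term $\sqrt{\varepsilon_0}$ in Theorem 2 is unavoidable, and uniqueness within the inclusion box cannot be verified in general.

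**Example 2** Consider

$$\min x_1^2+x_2^2\quad\text{s.t.}\quad x_1x_2=0.$$

The constraint gradient vanishes at the minimizer 0, and even metric subregularity fails there.

Where $\pm u_1u_2\ge1/2$, the certificate $\mu=\pm e_1$ gives the bound $t^2/2-t^3/6$. Otherwise we may assume by symmetry that $u_1=1$ and $|u_2|\le1/2$. With $\sigma_1=\operatorname{sign}y_1$, $v=(1,\sigma_1)^T$ and $v'=0$,

$$v^TH(y)u=(2y_0+|y_1|)(1+\sigma_1u_2)\ge\tfrac12.$$

This gives the bound $t/2-t^2/2$. Hence 0 is the only KJ point in $(-1,1)^2$.

## References

Anitescu M (2000) Degenerate nonlinear programming with a quadratic growth condition. SIAM J Optim 10:1116–1135

Ben-Tal A (1980) Second-order and related extremality conditions in nonlinear programming. J Optim Theory Appl 31:143–165

Bochnak J, Łojasiewicz S (1971) A converse of the Kuiper–Kuo theorem. In: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Mathematics 192. Springer, Berlin

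Bonnans JF, Shapiro A (2000) Perturbation analysis of optimization problems. Springer, New York

Domes F, Neumaier A (2016) Constraint aggregation for rigorous global optimization. Math Program 155:375–401

Du K, Kearfott RB (1994) The cluster problem in multivariate global optimization. J Global Optim 5:253–265

Füllner C, Kirst P, Stein O (2021) Convergent upper bounds in global minimization with nonlinear equality constraints. Math Program 187:617–651

Gfrerer H, Mordukhovich BS (2019) Second-order variational analysis of parametric constraint and variational systems. SIAM J Optim 29:423–453

Guo F, Kim DS, Jiao L, Pham TS (2020) On types of KKT points in polynomial optimization. arXiv:2004.12315

Izmailov AF, Solodov MV (2014) Newton-type methods for optimization and variational problems. Springer, Cham

Josephy NH (1979) Newton's method for generalized equations. Technical Summary Report 1965, Mathematics Research Center, University of Wisconsin

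Kannan R, Barton PI (2017) The cluster problem in constrained global optimization. J Global Optim 69:629–676

Mangasarian OL (1969) Nonlinear programming. McGraw-Hill, New York

Murty KG, Kabadi SN (1987) Some NP-complete problems in quadratic and nonlinear programming. Math Program 39:117–129

Neumaier A (1996) Second-order sufficient optimality conditions for local and global nonlinear programming. J Global Optim 9:141–151

Robinson SM (1976) Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J Numer Anal 13:497–513

Schichl H, Markót MC, Neumaier A (2014) Exclusion regions for optimization problems. J Global Optim 59:569–595

Schichl H, Neumaier A (2004) Exclusion regions for systems of equations. SIAM J Numer Anal 42:383–408
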